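\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Log}{\mathit{Log}}
\newcommand{\BPL}{\mathsf{BPL}}
\newcommand{\Sm}{\mathsf{S4}_3\mathsf{m}}
\newcommand{\Baire}{\mathcal N}
\newcommand{\Cantor}{\mathcal C}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{On the Modal Logic of Borel Sets\\ in Full Products of Polish Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The horizontal, the vertical and the product topology on $X\times Y$ interpret a tri-modal language. For arbitrary spaces, and already for the rational plane, the resulting logic is known to be $\mathsf{S4}\otimes\mathsf{S4}\otimes\mathsf{S4}+(\mathsf{mix})$. For Polish spaces, the Baire category theorem adds further laws.

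We study these laws over Borel models, that is, models in which all subformulas of the formula at hand have Borel truth sets. We show that the logic of Borel models on full products of Polish spaces is decidable, and in fact \textsc{ExpTime}-complete. It is complete for the Borel models on a single product, the square of the space of irrationals. The square of the Cantor space has a strictly larger Borel logic. By the axiom of choice, the square of the irrationals has a strictly smaller logic when all valuations are allowed. The decidability of these last two logics is left open.
\end{abstract}

\section{Introduction}

Topological semantics reads $\Box$ as interior. By the theorem of McKinsey and Tarski \cite{MT}, every separable metrizable space without isolated points has the logic $\mathsf{S4}$. One modality therefore cannot tell the rationals from the real line, the Cantor space $\Cantor$, or the Baire space $\Baire=\mathbb N^\omega$, which is homeomorphic to the irrationals. The last three spaces are \emph{Polish}, that is, separable and completely metrizable. This paper is about what completeness of the metric adds in dimension two.

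\head{Full products.}
The full product $X\times^+Y$ of van Benthem, Bezhanishvili, ten Cate and Sarenac \cite{BBCS} is the set $X\times Y$ with three topologies. The horizontal topology is generated by the sets $U\times\{y\}$, the vertical one by the sets $\{x\}\times V$, and the product topology by the sets $U\times V$, for open $U$ and $V$. Their interior operators interpret $\Box_1$, $\Box_2$ and $\Box$. The language thus compares what happens in each variable separately with what happens in both jointly.

\begin{example}
The formula
\[
\Box\big((\Box_1p\land\Box_2p)\lor(\Box_1\neg p\land\Box_2\neg p)\big)\to\Diamond(\Box p\lor\Box\neg p)
\]
says that the points of joint continuity of a separately continuous two-valued function are dense. Theorems of this form go back to Baire \cite{Baire}; see also \cite{Namioka}.
\end{example}

\head{Logics of products.}
The logic of all full products was axiomatized in \cite{BBCS} and shown to be the logic of $\mathbb Q\times^+\mathbb Q$. Its $\Box$-free fragment is the fusion $\mathsf{S4}\otimes\mathsf{S4}$. Aghamov, Kudinov, Nguyen and Piribauer \cite{AKNP} put the axiomatization in the form
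\[
\Sm=\mathsf{S4}\otimes\mathsf{S4}\otimes\mathsf{S4}+(\mathsf{mix}),\qquad
(\mathsf{mix})=\Box p\to\Box_1\Box_2p\land\Box_2\Box_1p.
\]
They proved that $(\mathsf{mix})$ plays the same role for full products of neighborhood frames for $\mathsf T$ and for $\mathsf D$, continuing \cite{Kudinov}. These completeness proofs use countable frames.

Much less is known about the classical uncountable spaces. Kremer \cite{Kremer} showed that the fusion is incomplete for $\mathbb R\times\mathbb R$. We know of no earlier decision procedure for products of Polish spaces, with or without restrictions to Borel sets.

\head{The interaction axiom $(\mathsf{bc})$.}
Baire category gives a partial converse of $(\mathsf{mix})$:
\[
(\mathsf{bc})=\Box_1\Box_2p\to\Diamond_1\Box\Diamond_1p .
\]

\begin{proposition}\label{prop:bc}
The axiom $(\mathsf{bc})$ is valid on every full product of Polish spaces. Its $\Box$-free consequence $\Box_1\Box_2p\to\Diamond_1\Box_2\Box_1\Diamond_1p$ is not in $\Sm$.
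\end{proposition}

\begin{proof}
Let $\Box_2p$ hold on $U\times\{y\}$, where $U$ is open and non-empty. Then $U$ is covered by the countably many sets $\{x\mid p\text{ holds on }\{x\}\times V\}$, for basic open $V\ni y$. One of them is dense in a non-empty open $U'\subseteq U$. So $\Diamond_1p$ holds on $U'\times V$, and $\Box\Diamond_1p$ holds on $U'\times\{y\}$. This proves $(\mathsf{bc})$.

For the second claim, take worlds $w_0,w_1,w_2$. Let $R_2$ and $R_1$ be the reflexive closures of $\{(w_0,w_1)\}$ and $\{(w_1,w_2)\}$, respectively, and interpret $\Box$ by the universal relation. This is an $\Sm$-frame. If $p$ is false exactly at $w_2$, the formula fails at $w_0$.
\end{proof}

Thus the incompleteness found by Kremer occurs for every product of Polish spaces. The same argument applies inside any closed subset of a line or of the plane, and its conclusions can be combined. The problem is to control all consequences at once.

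\head{Borel models.}
A countermodel for $\varphi$ is \emph{Borel} if every subformula of $\varphi$ has a Borel truth set. We write $\Log_B(X\times^+Y)$ for the set of formulas with no Borel countermodel on $X\times^+Y$, and $\Log(X\times^+Y)$ for the set of those with no countermodel at all. Put
\[
\BPL=\bigcap\{\Log_B(X\times^+Y)\mid X,Y\text{ Polish}\}.
\]
The same restriction is familiar from the monadic theory of the real line. That theory is undecidable \cite{Shelah75,GS}, while its Borel version is decidable by a theorem of Manthe \cite{Manthe}. Manthe's theorem concerns a single line, and we do not use it.

\head{Contributions.}
We prove the following.

\begin{theorem}[Main result]\label{thm:main}
The logic $\BPL$ of Borel models on full products of Polish spaces is \textsc{ExpTime}-complete, and
\[
\BPL=\Log_B(\Baire\times^+\Baire).
\]
Every $\varphi\notin\BPL$ has a countermodel on $\Baire\times^+\Baire$ in which the truth sets of its subformulas are Boolean combinations of $G_\delta$ sets.
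\end{theorem}

It follows that $\BPL$ is a normal logic (Corollary~\ref{cor:normal}). The next theorem shows that both the choice of $\Baire$ and the restriction to Borel models matter. In contrast with the McKinsey--Tarski theorem, full products distinguish all three spaces $\mathbb Q$, $\Baire$ and $\Cantor$.

\begin{theorem}\label{thm:strict}
$\Sm\subsetneq\Log(\Baire\times^+\Baire)\subsetneq\BPL\subsetneq\Log_B(\Cantor\times^+\Cantor)$.
\end{theorem}

Our countermodels start from an idea in \cite{AKNP}: two sequences are read letter by letter, in parallel, and together determine a path in a tree. There the sequences are eventually blank, so the path ends at a node. In $\Baire$ all sequences are present. We must therefore assign truth values to infinite paths, including those on which horizontal and vertical steps alternate forever, and give these limit points witnesses on their own rows and columns. The main work is to show that four nested sets in each factor carry enough information for this, whatever the formula.

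\section{Preliminaries}

We work in ZFC. All spaces are non-empty, and each Polish space comes with a fixed countable base. A \emph{box} is a product of two open sets.

\head{Syntax and semantics.}
Formulas are built from variables and $\bot$ by $\neg$, $\land$, $\Box$, $\Box_1$ and $\Box_2$. We also write $\Box_0$ for $\Box$, and $\Diamond_k$ abbreviates $\neg\Box_k\neg$. For $k=0,1,2$, a \emph{$k$-neighborhood} is a neighborhood in the product, horizontal and vertical topology, respectively. The formula $\Box_k\psi$ is true at $z$ iff $\psi$ is true throughout some $k$-neighborhood of $z$. A set of formulas \emph{holds on} $Z$ if all its members are true at all points of $Z$.

\head{Types.}
Fix a formula $\varphi$, and let $\Sigma$ be the set of its subformulas. A \emph{type} is a set $t\subseteq\Sigma$ that respects $\bot$, $\neg$ and $\land$, and that contains $\psi$ whenever it contains some $\Box_k\psi$. We write $t^k$ for the set of members of $t$ of the form $\Box_k\psi$.

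A model gives each point $z$ the type $c(z)$ of all members of $\Sigma$ true at $z$. The set $c(z)^k$ holds on a $k$-neighborhood of $z$. Conversely, by induction on formulas, a map $c$ from points to types comes from a model if, for all $z$ and all $\Box_k\psi\in\Sigma$,
\begin{equation}\label{eq:truth}
\Box_k\psi\in c(z)\iff\psi\in c(z')\text{ for all $z'$ in some $k$-neighborhood of $z$.}
\end{equation}

\head{Baire category.}
We use the Baire category theorem and the following facts about Polish spaces \cite[Sections 3, 8, 21]{Kechris}. Every $G_\delta$ subspace is Polish. For every non-meager set there is a non-empty open set $O$ such that the set is non-meager in each non-empty open subset of $O$. Coanalytic sets have the Baire property. Given countably many sets with the Baire property, there is a dense $G_\delta$ set on which all their traces are relatively open.

\head{Mirror images.}
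We call $x$ the \emph{column} and $y$ the \emph{row} of the point $(x,y)$, and speak of the two \emph{sides}. The \emph{mirror image} of a definition or statement exchanges the two coordinates and the operators $\Box_1$ and $\Box_2$. A bar over a symbol always denotes the mirror image. Closure is written $\cl$.

\section{Certificates and bounds on the complexity of $\BPL$}

We first describe the combinatorial objects that will replace Borel countermodels. The reader may think of a point moving inside a shrinking box. Its column lies in the closure of four sets $S_0,\dots,S_3$, which range from a comeager set down to a singleton. A move has a label $\lambda$ for the column, and may discard the sets $S_i$ with $i>\lambda$. The promise $A_i$ lists the $\Box_2$-formulas that hold, inside the box, on all columns from $S_i$. Labels are taken from
\[
L=\{0,\,1,\,\tfrac32,\,2,\,3\}.
\]
The labels $1$ and $\frac32$ preserve the same promises, but differ in the way witnesses are supplied.

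\begin{definition}\label{def:state}
A \emph{state} consists of two types $t,g$ with $t^0=g^0$, of the following data for the column, and of their mirror images $\bar A_i,\bar r,\bar K,\dots$ for the row:
\begin{itemize}
\item sets $A_0,\dots,A_3$ of formulas $\Box_2\psi\in\Sigma$, called \emph{promises};
\item a number $r\in\{0,1,2,3\}$ such that $A_i=t^2$ for all $i\ge r$;
\item a set $K\subseteq\{0,1,\frac32\}$ such that $A_{\lfloor\lambda\rfloor}=g^2$ for all $\lambda\in K$;
\item one bit, which says whether the column is \emph{ready}.
\end{itemize}
A \emph{transition} consists of two states $s,s'$ and labels $(\lambda,\bar\lambda)\in L^2$ such that
\[
t^0\subseteq t',\qquad A_i\subseteq A_i'\ \text{ for }i\le\lambda,\qquad \bar A_i\subseteq\bar A_i'\ \text{ for }i\le\bar\lambda .
\]
Here and below, primed data belong to $s'$.
\end{definition}

\begin{definition}\label{def:request}
The \emph{requests} at a state $s$ are listed below; the mirror images of (c) and (d) are requests too. Each asks for a transition from $s$.
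\begin{enumerate}
\item[(a)] For each $(\lambda,\bar\lambda)\in L^2$: a transition with these labels, where $t'=t$ if $\lambda=\bar\lambda=3$.
\item[(b)] For each $\Box\psi\in\Sigma\setminus t$: a transition with $\psi\notin t'$.
\item[(c)] For each $\Box_2\psi\in\Sigma\setminus g$ and $\lambda\in K$: a transition with column label $\lambda$ such that $r'\le\lceil\lambda\rceil$, $g^2\subseteq t'$ and $\psi\notin t'$.
\item[(d)] For each $\Box_2\psi\in\Sigma\setminus t$ and each label $\lambda\ge r$: a transition with column label $\lambda$ such that $r'\le r$, $\Box_2\psi\notin t'$, and
\begin{itemize}
\item if $\psi\notin t$, then $t'=t$ and the row label is $3$;
\item if $\psi\in t$ and the row is ready in $s$, then $\psi\notin t'$;
\item if $\psi\in t$ and the row is not ready in $s$, then it is ready in $s'$.
\end{itemize}
\end{enumerate}
\end{definition}

\begin{definition}\label{def:cert}
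The \emph{kinds} $\kappa$ and $\bar\kappa$ of an infinite path of transitions are the least column label and the least row label that occur infinitely often. The path is
\begin{itemize}
\item \emph{settled} if $r\le\kappa$ and $\bar r\le\bar\kappa$ hold together at infinitely many of its states;
\item \emph{generic} if $\kappa\in K$ and $\bar\kappa\in\bar K$ at all but finitely many of its states.
\end{itemize}
A \emph{certificate} for $\varphi$ is a finitely branching tree whose nodes carry states and whose edges are transitions, such that $\varphi\notin t$ at the root, every request at a node is answered by an edge leaving it, and every infinite branch is settled or generic.
\end{definition}

Section~\ref{sec:equiv} shows that $\varphi$ has a certificate iff $\varphi\notin\BPL$. The next two propositions then give the complexity of $\BPL$.

\begin{proposition}\label{prop:upper}
Whether $\varphi$ has a certificate is decidable in time $2^{O(|\varphi|)}$.
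\end{proposition}

\begin{proof}
Consider the following game. Builder chooses a state with $\varphi\notin t$. In each round, the opponent picks a request at the current state and Builder answers it by a transition, losing if there is none. Builder wins an infinite play if it is settled or generic. A certificate gives a winning strategy, and the tree of plays of a winning strategy is a certificate.

The arena has size $2^{O(|\varphi|)}$. The winner of a play depends only on which tuples $(\lambda,\bar\lambda,r,\bar r,K,\bar K)$ occur infinitely often. This is a Muller condition that is independent of $\varphi$. Games with a fixed Muller condition reduce to parity games with a fixed number of priorities, and are solvable in time polynomial in the arena \cite{GTW}.
\end{proof}

\begin{proposition}\label{prop:lower}
$\BPL$ is \textsc{ExpTime}-hard.
\end{proposition}

\begin{proof}
Given unimodal formulas $\chi$ and $\theta$, it is \textsc{ExpTime}-hard to decide whether $\chi$ is true somewhere in a Kripke model in which $\theta$ is true everywhere \cite{Spaan}. Take a new variable $u$, and let the translation $\psi\mapsto\psi'$ commute with the Boolean connectives and send $\Box\psi$ to $\Box_1(\neg u\to\Box_2(u\to\psi'))$. Then the answer is positive iff $u\land\chi'\land\Box(u\to\theta')$ is $\Sm$-consistent.

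Indeed, given a unimodal model, make $u$ true at its worlds. Replace each edge by an $R_1$-edge to a new $\neg u$-world followed by an $R_2$-edge, add all loops, and interpret $\Box$ by the universal relation. Conversely, $\Sm$ is Kripke complete by Sahlqvist's theorem. In a Kripke model of the translated formula, take the $u$-worlds that are $\Box$-accessible from the given world, and connect them by such two-step paths. So $\Sm$ is \textsc{ExpTime}-hard.

Now take a new variable $q$, and obtain $\varphi^q$ by replacing each $\Box_k\psi$ with $\Box_k(q\to\psi^q)$. We claim that $\varphi\in\Sm$ iff $q\to\varphi^q\in\BPL$. Every subset of a full product, with the three induced topologies, validates $\Sm$. This gives one direction. If $\varphi\notin\Sm$, then $\varphi$ has a countermodel on $\mathbb Q\times^+\mathbb Q$ by \cite{BBCS}. Use the same valuation on $\mathbb R\times^+\mathbb R$ and interpret $q$ by $\mathbb Q^2$. This refutes $q\to\varphi^q$. The countermodel is Borel, since the closure of a countable set in any of the three topologies is $F_\sigma$ in $\mathbb R^2$.
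\end{proof}

\section{From Borel countermodels to certificates and back}\label{sec:equiv}

We first cut a Borel model into pieces, each with a generic type (Section~\ref{sec:pieces}). We then move a point through the pieces to obtain a certificate (Section~\ref{sec:extract}). Finally, we turn any certificate into a model on $\Baire\times^+\Baire$ (Section~\ref{sec:realize}).

\subsection{Uniform sets and pieces}\label{sec:pieces}

Fix Polish spaces $X,Y$ and a Borel countermodel for $\varphi$ on $X\times^+Y$, with type map $c$. Call $S\subseteq X$ \emph{uniform} if every $z\in S\times Y$ lies in a box $Q$ such that $c(z)^2$ holds on $Q\cap(S\times Y)$. Singletons are uniform. Uniform subsets of $Y$ are defined by the mirror image. For $\Phi\subseteq\Sigma$ and basic open $V\subseteq Y$, put
\[
E(\Phi,V)=\{x\in X\mid\Phi\text{ holds on }\{x\}\times V\}.
\]
The following lemma is a form of the classical argument that leads from separate to joint continuity \cite{Baire}. It is the only step in the construction of a certificate that needs the model to be Borel.

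\begin{lemma}\label{lem:uniform}
Every non-empty $G_\delta$ set $F\subseteq X$ has a uniform dense $G_\delta$ subset.
\end{lemma}

\begin{proof}
The countably many sets $E(\Phi,V)\cap F$ are coanalytic in $F$. Take a dense $G_\delta$ set $S\subseteq F$ on which all their traces are open. Given $z=(x,y)\in S\times Y$, choose $V\ni y$ with $x\in E(c(z)^2,V)$. Then choose an open $U\ni x$ with $U\cap S\subseteq E(c(z)^2,V)$. The box $U\times V$ is as required.
\end{proof}

We fix such a subset $\widehat F$ for each $F$, and do the same in $Y$.

\begin{lemma}\label{lem:pieces}
There is a transfinite sequence of boxes $O_\xi$ covering $X\times Y$ such that the \emph{pieces} $\Gamma=O_\xi\setminus\bigcup_{\zeta<\xi}O_\zeta$ are non-empty and have the following structure. Each piece has a type $g_\Gamma$, a dense subset $\Gamma^*$ on which $c=g_\Gamma$, and sets $S_\Gamma\subseteq X$ and $\bar S_\Gamma\subseteq Y$. Say that $S\subseteq X$ \emph{fits} $\Gamma$ if $\Gamma^*\subseteq S\times Y$ and $g_\Gamma^2$ holds on $O_\xi\cap(S\times Y)$. Then the following statements and their mirror images hold.
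\begin{enumerate}
\item[(P1)] $g_\Gamma^0$ holds on $O_\xi$.
\item[(P2)] If $\Gamma$ meets $\widehat X\times Y$, then $\widehat X$ fits $\Gamma$.
\item[(P3)] $S_\Gamma$ fits $\Gamma$.
\item[(P4)] If $S_\Gamma$ is not uniform and $(x,y)\in\Gamma$, then $x\in\cl\{x'\in S_\Gamma\mid(x',y)\notin\Gamma\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By transfinite recursion, it suffices to find, for a non-empty closed $P\subseteq X\times Y$, a box $O$ such that $\Gamma=P\cap O$ is non-empty and has this structure.

For a type $g$ and basic open sets $U,V$, consider the set of points $(x,y)\in P\cap(U\times V)$ of type $g$ such that $x\in E:=E(g^2,V)$ and $y\in\bar E:=\bar E(g^1,U)$. These countably many sets cover $P$, so one of them, say $G$, is non-meager in $P$. Fix its $g,U,V$, and put $F=\cl E$ and $F'=\cl\bar E$. Choose a box $O\subseteq U\times V$ meeting $P$ such that $G$ is non-meager in every non-empty open subset of $P\cap O$.

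Consider the four $G_\delta$ sets
\[
\widehat X\times Y,\qquad\widehat F\times Y,\qquad X\times\widehat Y,\qquad X\times\widehat{F'} .
\]
Shrink $O$, keeping $P\cap O$ non-empty, until each of them is either dense in $P\cap O$ or disjoint from it. Let $G^*$ be the intersection of $G$ with the dense ones. Then $G^*$ is dense in $P\cap O$. Pick $z\in G^*\cap O$ and shrink $O$ around $z$ once more. Since $c(z)=g$, we can arrange that $g^0$ holds on $O$. By uniformity at $z$, we can also arrange that $g^2$ holds on the trace on $O$ of each dense set among the first two, and $g^1$ on that of each dense set among the last two. Put $g_\Gamma=g$ and $\Gamma^*=G^*\cap O$. This gives (P1) and (P2).

If $\widehat F\times Y$ is dense in $\Gamma$, put $S_\Gamma=\widehat F$. This set is uniform and fits $\Gamma$. Otherwise put $S_\Gamma=E$, which fits $\Gamma$ because $O\subseteq U\times V$. To check (P4), let $(x,y)\in\Gamma$. Then $x\in F$, since $\Gamma^*$ is dense. Arbitrarily close to $x$ there are points $x''\in\widehat F$, and for these $(x'',y)$ lies in the open set $O\setminus P$. As $E$ is dense in $F$, we can replace $x''$ by a nearby point of $E$. The set $\bar S_\Gamma$ is defined by the mirror image.
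\end{proof}

Let $\Gamma(z)$ be the piece containing $z=(x,y)$. We also need the set
\[
H(z)=\{x'\in X\mid(x',y)\in\Gamma(z)\text{ and }c(x',y)^1=c(z)^1\}
\]
and its mirror image $\bar H(z)\subseteq Y$. The set $H(z)$ contains $x$ and is the intersection of an open and a closed set, so $\widehat{H(z)}$ is defined. Note that $H(x',y)=H(z)$ for $x'\in H(z)$, and that $H(z)\subseteq\cl S_{\Gamma(z)}$ by (P3).

\subsection{Extracting a certificate}\label{sec:extract}

\paragraph*{Positions.}
A \emph{position} consists of a point $z=(x,y)$, a box $Q\ni z$, subsets
\[
S_0=\widehat X,\quad S_1,\quad S_2,\quad S_3=\{x\}
\]
of $X$, and corresponding subsets $\bar S_0,\dots,\bar S_3$ of $Y$. We require the following and their mirror images.
\begin{enumerate}
\item[(I1)] $S_{i+1}\subseteq\cl S_i$ for $i<3$, and $S_2$ is uniform.
\item[(I2)] $Q$ is contained in the box $O_\xi$ of $\Gamma(z)$, and $c(z)^0$ holds on $Q$.
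\item[(I3)] If $S_i$ is uniform and contains $x$, then $c(z)^2$ holds on $Q\cap(S_i\times Y)$.
\end{enumerate}
Thus only $S_1$ and $\bar S_1$ can fail to be uniform. Conditions (I2) and (I3) can always be met by shrinking $Q$.

Let $r$ be the least $i$ such that $S_i,\dots,S_3$ are all uniform and all contain $x$. Let $K$ contain $0$ if $S_0$ fits $\Gamma(z)$, contain $\frac32$ if $S_1$ fits $\Gamma(z)$, and contain $1$ if $S_1$ fits $\Gamma(z)$ and is uniform.

We start at a point $(x,y)$ where $\varphi$ is false, with $S_1=S_2=\{x\}$ and $\bar S_1=\bar S_2=\{y\}$.

\paragraph*{Moves.}
A move chooses a point $z'=(x',y')\in Q$, performs one action on each side, and takes a small box $Q'\subseteq Q$ around $z'$. The actions of the column are as follows, and those of the row are their mirror images. In each case $S_3$ becomes $\{x'\}$, and other sets change only as stated.
\begin{description}
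\item[Settle,] with any label $\lambda$. Let $i=\lfloor\lambda\rfloor$. We require $x'\in S_i$, and $x'=x$ if $i\ge r$. All $S_l$ with $l>i$ become $\{x'\}$. If $S_i$ is not uniform, it becomes $\{x'\}$ as well; if in this case $S_i=S_{\Gamma(z)}$, we also require $z'\notin\Gamma(z)$.
\item[Land,] with a label $\lambda\in K$. Let $i=\lfloor\lambda\rfloor$. We require $x'\in S_i$. All $S_l$ with $l>i$ become $\{x'\}$.
\item[Open.] The label is $\frac32$ if $S_1=S_{\Gamma(z')}$, and $0$ otherwise. Then $S_1$ becomes $S_{\Gamma(z')}$ and $S_2$ becomes $\widehat{H(z')}$.
\item[Slide.] The label is $2$. This action occurs only as specified in (M3) below.
\end{description}
After settling with label $\lambda$ we have $r'\le\lambda$, and also $r'\le r$ if $\lambda\ge r$. After landing we have $r'\le\lceil\lambda\rceil$.

The column is \emph{attached} if it has opened at some time and, since its last opening, all its labels were at least $2$ and $y$ has not changed. It is \emph{ready} if it is not attached or if $r\le2$. The permitted moves are these.
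\begin{enumerate}
\item[(M1)] Both sides settle.
\item[(M2)] One side opens, and the other opens or lands.
\item[(M3)] A \emph{horizontal step}, permitted if the column is ready. The row settles with a label at least $\bar r$, so that $y'=y$, and we require $x'\ne x$. The column slides if it is attached and $x'\in H(z)$. Otherwise it opens. A \emph{vertical step} is the mirror image.
\end{enumerate}
While the column is attached, it moves only within the set $H$ of its last opening, and $S_2$ does not change. Hence
\begin{equation}\label{eq:attached}
S_2=\widehat{H(z)}\quad\text{whenever the column is attached.}
\end{equation}
So sliding preserves (I1). Opening preserves it because $x'\in H(z')\subseteq\cl S_{\Gamma(z')}$, and the other two actions clearly do.

The following lemma is the heart of the proof. The terms \emph{settled} and \emph{generic} refer to the labels and to $r,\bar r,K,\bar K$, as in Definition~\ref{def:cert}.

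\begin{lemma}\label{lem:limit}
Every infinite sequence of permitted moves is settled or generic.
\end{lemma}

\begin{proof}
By (I2), the ordinal index of $\Gamma(z)$ never increases. We consider only times after which the piece is a fixed $\Gamma$ and the labels are at least the kinds $\kappa$ and $\bar\kappa$. We first show:
\begin{equation}\label{eq:zero}
\text{if $\kappa=0$, the column settles or lands with label $0$ infinitely often.}
\end{equation}
After an opening we have $S_1=S_\Gamma$. Another opening with label $0$ is possible only after $S_1$ has changed. Settling into the non-uniform set $S_\Gamma$ would leave $\Gamma$. So the change must come from settling or landing with label $0$. This proves \eqref{eq:zero}, and its mirror image holds as well.

\medskip\noindent\emph{Case 1: each side opens or lands infinitely often.}
Then $\kappa\le\frac32$. If $\kappa=0$, then $\Gamma$ meets $\widehat X\times Y$ by \eqref{eq:zero}, so $0\in K$ by (P2). If $\kappa\ge1$, then $S_1$ can change only from a non-uniform set to a singleton, so it is eventually constant. Any later opening or landing shows that this set fits $\Gamma$. Hence $\frac32\in K$ from some time on. If $\kappa=1$, this set is moreover uniform, because $S_1$ is uniform after every action with label $1$. Thus eventually $\kappa\in K$. Likewise $\bar\kappa\in\bar K$, and the sequence is generic.

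\medskip
In the remaining cases we may assume, by symmetry, that from some time on the column only settles or slides. Then there are no more moves (M2), and so the row no longer lands.

\medskip\noindent\emph{Case 2: the column slides infinitely often.}
It is then attached at all times after its last opening. So $\kappa=2$ and $y$ is eventually constant. Vertical steps change $y$, so eventually the row only settles. Once it has done so with label $\bar\kappa$, we have $\bar r\le\bar\kappa$ forever. Before each slide the column is attached and ready, so $r\le2$. The sequence is settled.

\medskip\noindent\emph{Case 3: eventually the column only settles.}
From some time on, $r\le\kappa$ and $x$ is constant. By (I3) for $S_3$, the set $c(z)^2$ then increases, so it is eventually constant. From then on, every move has $y'\in\bar H(z)$.

It remains to show that $\bar r\le\bar\kappa$ infinitely often. This is clear if the row settles with label $\bar\kappa$ infinitely often. It does so if $\bar\kappa\in\{1,3\}$, and also if $\bar\kappa=0$, by \eqref{eq:zero}. Suppose it does not. If $\bar\kappa=2$, the row slides infinitely often, and $\bar r\le2$ before each slide. If $\bar\kappa=\frac32$, then eventually all actions of the row with label below $2$ are openings. After one of them the row stays attached until the next. But the next one is part of a vertical step with $y'\in\bar H(z)$, in which (M3) prescribes a slide. This is a contradiction. So the sequence is settled.
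\end{proof}

\begin{proposition}\label{prop:extract}
If $\varphi\notin\BPL$, then $\varphi$ has a certificate.
\end{proposition}

\begin{proof}
We assign a state to each finite sequence of moves. Put $t=c(z)$ and $g=g_{\Gamma(z)}$. Let $A_i$ consist of the formulas $\Box_2\psi\in\Sigma$ that hold on $Q\cap(S_i\times Y)$, and take $r$, $K$ and readiness as above. The row is treated by the mirror image.

The box $Q$ meets $\Gamma(z)^*$. With (P1) and (I2) this gives $t^0=g^0$. It also gives $A_i=g^2$ whenever $S_i$ fits $\Gamma(z)$. For $i\ge r$ we have $A_i=t^2$ by (I3). So this is a state. Each move yields a transition, because $Q'\subseteq Q$ and because $S_i'\subseteq S_i$ for all $i$ not exceeding the label.

We now answer the requests.

(a) Both sides settle. This is possible since $x\in\cl S_i$ and $y\in\cl\bar S_j$ for all $i,j$. If the column has to leave $\Gamma(z)$, first use (P4) to find $x'\in S_1$ with $(x',y)$ in the open set $Q\setminus\Gamma(z)$. Then choose $y'$ close to $y$, or equal to $y$ if this is required. If only the row has to leave $\Gamma(z)$, proceed in the opposite order. For the labels $(3,3)$ we have $z'=z$.

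(b) Choose $z'\in Q$ at which $\psi$ is false, and let both sides open.

(c) Choose a point of $Q\cap\Gamma(z)^*$. Its column lies in $S_{\lfloor\lambda\rfloor}$, and $\Box_2\psi$ is false at it. So $\psi$ is false at some $z'\in Q$ with the same column. Since $S_{\lfloor\lambda\rfloor}$ fits $\Gamma(z)$, we have $g^2\subseteq c(z')$. Let the column land with label $\lambda$ and let the row open.

(d) The column settles with label $\lambda$, so $x'=x$ and $r'\le r$. If $\psi\notin t$, the row settles with label $3$. If $\psi\in t$ and the row is ready, make a vertical step to a point at which $\psi$ is false. Otherwise the row is attached, and we let it settle with label $2$. This makes it ready. By the mirror image of \eqref{eq:attached} we have $y'\in\bar H(z)$, so $\Box_2\psi$ is still false.

Starting from the initial position, choose recursively one answer to each request. By Lemma~\ref{lem:limit}, the resulting tree is a certificate.
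\end{proof}

\subsection{Realizing a certificate on $\Baire\times^+\Baire$}\label{sec:realize}

Now fix an arbitrary certificate for $\varphi$. Let
\[
\Lambda=\{0,1,2,3\}\times\mathbb N\times\mathbb Q\times\mathbb Q_{>0},
\]
with the discrete topology. The components of a letter are its \emph{level}, \emph{index}, \emph{height} and \emph{margin}. We take $X=Y=\Lambda^\omega$, which is homeomorphic to $\Baire$.

\paragraph*{Runs.}
A pair $(x,y)$ determines a branch of the certificate, its \emph{run}. Each side keeps a \emph{window} $(a,b)$ with $a<b\le\infty$, initially $(0,\infty)$. Round $n=0,1,\dots$ reads the letters $x_n$ and $y_n$ and proceeds as follows.
\begin{enumerate}
\item Each side computes its label. If the level of its letter is not $1$, the label is that level. If the level is $1$ and the height is $h$, the label is
\[
1\ \text{ if }h\le a,\qquad\tfrac32\ \text{ if }a<h<b,\qquad2\ \text{ if }h\ge b.
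\]
\item By request (a), there are $m\ge1$ edges with these labels leaving the current node. We number them from $0$ in a fixed way. The run takes the edge whose number is the sum of the two indices modulo $m$.
\item Call this edge \emph{freezing} for the column if its column label is $\frac32$ and $A_1\subseteq A_2'$. If it is freezing, the window of the column becomes $(n,n+\varepsilon)$, where $\varepsilon$ is the margin of $y_n$. If it is not freezing and the column label is below $2$, the window becomes $(n,\infty)$. Otherwise the window is unchanged. The window of the row is updated by the mirror image.
\end{enumerate}
Each side can produce every label in every round. So, given the letter $x_n$, we can choose $y_n$, with any margin, to steer the run along any edge that has the column label produced by $x_n$. Choosing both letters, we can steer it along any edge at all.

\paragraph*{Types of points.}
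Fix a linear order on types. If the run of $(x,y)$ is settled, let $c(x,y)$ be the least type that occurs as $t$ at infinitely many nodes of the run with $r\le\kappa$ and $\bar r\le\bar\kappa$. Otherwise the run is generic, and we let $c(x,y)$ be the least type that occurs infinitely often as $g$.

Along the run, $t^0$ increases, and $A_{\lfloor\kappa\rfloor}$ increases from some time on. By Definition~\ref{def:state}, we therefore have
\begin{equation}\label{eq:limit}
t^0=c(x,y)^0\quad\text{and}\quad A_{\lfloor\kappa\rfloor}=c(x,y)^2\quad\text{at all late nodes of the run.}
\end{equation}
The next lemma says that promises are kept on a whole vertical neighborhood.

\begin{lemma}\label{lem:promise}
Let the run of $(x,y)$ have column kind $\kappa$, put $i=\lfloor\kappa\rfloor$, and suppose that its column labels are at least $\kappa$ from round $n$ on. Let $A$ be its promise $A_i$ at the start of round $n$. If $y'$ agrees with $y$ before round $n$, then the column labels in the run of $(x,y')$ are at least $i$ from round $n$ on, and $A\subseteq c(x,y')$.
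\end{lemma}

\begin{proof}
If $i=0$, then $x$ has infinitely many letters of level $0$, so both runs have column kind $0$. If $i\ge2$, the window of the column never changes in the first run from round $n$ on. By induction, the two runs have the same column labels and column windows. In both cases the claim follows from \eqref{eq:limit}.

Let $i=1$. From round $n$ on, $x$ has infinitely many letters of level $1$ and none of level $0$. This proves the claim about labels. If the second run has infinitely many column labels below $2$, then \eqref{eq:limit} applies again.

Otherwise, consider its last edge with column label below $2$. This edge is taken in round $n$ or later, because the two runs have the same column labels from round $n$ up to and including the first label below $2$. After this edge, all letters of $x$ of level $1$ get label $2$. So the column kind is $2$, and the edge is freezing. Thus $A$ is contained in $A_1$ from round $n$ up to this edge, and in $A_2$ afterwards. Now apply \eqref{eq:limit}.
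\end{proof}

\begin{proposition}\label{prop:realize}
If $\varphi$ has a certificate, then it has a countermodel on $\Baire\times^+\Baire$ in which the truth sets of its subformulas are Boolean combinations of $G_\delta$ sets.
\end{proposition}

\begin{proof}
We verify \eqref{eq:truth} for $c$ at a point $(x,y)$. The case $k=1$ is the mirror image of the case $k=2$.

If $\Box\psi\in c(x,y)$, then $\Box\psi\in t$ at some node of the run. It stays in $t$ on all branches through that node. By \eqref{eq:limit}, the formula $\Box\psi$, and hence $\psi$, belongs to $c$ throughout a box around $(x,y)$. If $\Box\psi\notin c(x,y)$, then $\Box\psi\notin t$ at all late nodes. From such a node, steer the run along an answer to (b), and then forever along answers to (a) with labels $(3,3)$. This gives points arbitrarily close to $(x,y)$ whose types omit $\psi$.

If $\Box_2\psi\in c(x,y)$, then $\psi$ belongs to $c$ throughout a vertical neighborhood, by \eqref{eq:limit} and Lemma~\ref{lem:promise}.

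Suppose finally that $\Box_2\psi\notin c(x,y)$, and let $\kappa$ be the column kind of the run. We construct a row $y'$ that agrees with $y$ for as long as we like and satisfies $\psi\notin c(x,y')$.

\medskip\noindent\textbf{Claim.}
We can steer the run of $(x,y')$ to a node with $\Box_2\psi\notin t$ such that all later column labels are at least the number $r$ of that node, however $y'$ continues.

\medskip
If the run of $(x,y)$ is settled, follow it to a late node with $t=c(x,y)$ and $r\le\kappa$. As $r$ is an integer, Lemma~\ref{lem:promise} proves the claim.

Otherwise follow it to the start of a late round $n$ in which the column label is $\kappa$. There $\kappa\in K$ and $g^2=A_{\lfloor\kappa\rfloor}=c(x,y)^2$. Choose $y_n'$ to steer the run along an answer to (c) for $\Box_2\psi$ and $\kappa$. At the new node, $\psi\notin t'$ and so $\Box_2\psi\notin t'$. If $\kappa\in\{0,1\}$, then $r'\le\kappa$, and Lemma~\ref{lem:promise} again proves the claim.

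Let $\kappa=\frac32$. Then $r'\le2$, and $A_1=g^2\subseteq (t')^2=A_2'$, so the edge is freezing. In the run of $(x,y)$, no column label after round $n$ is $0$ or $1$. So each later letter of $x$ of level $1$ has height greater than the left end of the current window in that run. These left ends are at least $n$ and tend to infinity. Hence there is a rational $\varepsilon>0$ such that all these heights are at least $n+\varepsilon$. Give $y_n'$ the margin $\varepsilon$. Then all later column labels in the run of $(x,y')$ are at least $2$. This proves the claim.

\medskip
From this node on, always steer along an answer to (d) for $\Box_2\psi$ and the current column label. This is possible because $r$ does not increase and $\Box_2\psi$ stays out of $t$. After at most two rounds, $\psi\notin t$. From then on, $t$ is constant and the row label is $3$. The run is settled, and $c(x,y')=t$ omits $\psi$.

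So $c$ comes from a model. Steering from the root along answers to (a) with labels $(3,3)$ gives a point at which $\varphi$ is false. Finally, $c(x,y)$ depends only on which labels and states occur infinitely often in the run. There are finitely many of these, and each occurs infinitely often on a $G_\delta$ set of pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:extract} and~\ref{prop:realize}, three conditions are equivalent: $\varphi\notin\BPL$; $\varphi$ has a certificate; $\varphi$ has a countermodel on $\Baire\times^+\Baire$ of the stated form. Propositions~\ref{prop:upper} and~\ref{prop:lower} give the complexity.
\end{proof}

The horizontal closure of a Borel set need not be Borel. So it is not immediate from the definition that $\BPL$ is closed under modus ponens.

\begin{corollary}\label{cor:normal}
$\BPL$ is a normal tri-modal logic. If all projective sets have the Baire property, then $\BPL$ consists of the formulas that are true on all full products of Polish spaces under all projective valuations.
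\end{corollary}

\begin{proof}
Projective sets are closed under the Boolean operations and the three interior operators. So the formulas true under all projective valuations form a normal logic. Under the hypothesis, Lemma~\ref{lem:uniform} holds for projective models. A projective countermodel then yields a certificate, and hence a Borel countermodel. This proves the second claim, and the first under the same hypothesis.

By a theorem of Shelah \cite{Shelah84}, the hypothesis holds in a forcing extension of the constructible universe. There $\BPL$ is decided by the same algorithm. The statement that the formulas accepted by this algorithm form a normal logic is arithmetical, so it is true outright.
\end{proof}

\section{Compact factors and arbitrary valuations}

We now prove Theorem~\ref{thm:strict}. The inclusions are clear, and the first is strict by Proposition~\ref{prop:bc}. Each of the other two is shown to be strict by one formula. Both formulas use $\delta=\Diamond q$, whose truth set $\Delta$ is closed.

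Put $\sigma(p)=\Box_2p\to\Box(\delta\to\Diamond_1p)$ and
\[
(\mathsf{cpt})=\delta\to\Diamond\big(\delta\land\Box_2(\sigma(p)\land\sigma(\neg p))\big).
\]

\begin{proposition}
The formula $(\mathsf{cpt})$ is valid on $\Cantor\times^+\Cantor$ under all valuations, but $(\mathsf{cpt})\notin\BPL$.
\end{proposition}

\begin{proof}
Let $U\times V$ be a clopen box meeting $\Delta$. The projection $F$ of $\Delta\cap(U\times V)$ to the first factor is compact. Consider the countably many sets
\[
E=\{x\in F\mid\chi\text{ holds on }\{x\}\times V'\},\qquad\chi\in\{p,\neg p\},\quad V'\subseteq V\text{ basic open}.
\]
For each of them, the points of $E$ outside the interior of $\cl E$ in $F$ form a nowhere dense subset of $F$. Choose $x\in F$ outside all these subsets.

Suppose that $\Box_2\chi$ holds at $(x,y)$, where $y\in V$. Then $x\in E$ for some $V'\ni y$, so $F\cap U'\subseteq\cl E$ for some open $U'$ with $x\in U'\subseteq U$. Hence $\Diamond_1\chi$ holds on $\Delta\cap(U'\times V')$. This shows that $\sigma(p)\land\sigma(\neg p)$ holds on $\{x\}\times V$, and this set meets $\Delta$. So $(\mathsf{cpt})$ is valid.

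For the countermodel we use the windows of Section~\ref{sec:realize} on their own. Let $X=\mathbb Q^\omega$ and $Y=(\mathbb Q_{>0}\cup\{\star\})^\omega$, with discrete alphabets. Start with the window $(a,b)=(0,1)$. In round $n$, nothing happens if $x_n\ge b$ and $y_n=\star$. If $a<x_n<b$ and $y_n\ne\star$, the window is \emph{reset} to $(n,n+y_n)$. In all other cases the process stops. Let $q$ be true on the non-empty closed set $\Delta$ of pairs for which it never stops. Let $p$ be true if the number of resets is finite and even.

Call a point of $\Delta$ \emph{terminal} if it has finitely many resets. At a terminal point, the number of resets is constant on a horizontal and on a vertical neighborhood. But every box around it contains a terminal point with one more reset. So $\sigma(p)$ or $\sigma(\neg p)$ fails at each terminal point.

Every other point of $\Delta$ is a vertical limit of terminal points. Indeed, if $n$ is one of its reset rounds, then the later letters $x_m$ exceed $n$ and tend to infinity. So we can replace $y_n$ by a small number and all later letters of $y$ by $\star$. Hence $\Box_2(\sigma(p)\land\sigma(\neg p))$ is true exactly outside $\Delta$, and $(\mathsf{cpt})$ fails on $\Delta$.

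Either side can stop the process in any round. So, for $k=1,2$, the formulas $\Box_kp$ and $\Box_k\neg p$ are true exactly where the number of resets is finite and even, and finite and odd, respectively. The countermodel is therefore Borel.
\end{proof}

Let $(\mathsf{bp})$ be the formula
\begin{multline*}
\delta\land\Box(\delta\to\Diamond\neg\delta\land\Diamond\Box_1\delta\land\Diamond\Box_2\delta)\\
\to\ \Diamond\Big(\delta\land\bigwedge_{k=1,2}\big(\Diamond_k\neg\delta\land(\Diamond_k(\delta\land\Box_kp_k)\to p_k)\big)\Big).
\end{multline*}
Its premise describes a nowhere dense closed set in which horizontal and vertical segments are dense. To refute it we choose roots in an acyclic Borel graph, a use of choice familiar from descriptive combinatorics \cite{KST}.

\begin{proposition}
We have $(\mathsf{bp})\in\BPL$, but $(\mathsf{bp})\notin\Log(\Baire\times^+\Baire)$.
\end{proposition}

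\begin{proof}
Take a model on a Polish product in which the subformulas of $(\mathsf{bp})$ have Borel truth sets. Let $Q$ be a box that meets $\Delta$ and on which the implication in the premise holds. Every horizontal segment meets $\widehat X\times Y$, and every vertical segment meets $X\times\widehat Y$. So $\widehat X\times\widehat Y$ is comeager in $\Delta\cap Q$. After shrinking $Q$, the set $Z$ of its points in $\Delta\cap Q$ of one type $g$ is dense in $\Delta\cap Q\neq\emptyset$. Take $z\in Z$. We check the conjunct for $k=2$ at $z$; the other is its mirror image.

If $\Box_2\delta$ held at $z$, then by uniformity $\delta$ would hold on a dense subset of a box around $z$, and hence on that box. This contradicts $\Diamond\neg\delta$. Next suppose that $\delta\land\Box_2p_2$ holds at some $z'\in Q$ in the column of $z$. By uniformity, $\Box_2p_2$ holds at all points of $Z$ near $z'$. There are such points, so $p_2\in g$, and $p_2$ holds at $z$. Thus $(\mathsf{bp})\in\BPL$.

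For the countermodel, code the finite sequences of natural numbers injectively by positive integers. Call round $n$ a \emph{handshake} of $(x,y)\in\Baire\times\Baire$ if $x_n$ codes $y_0\dots y_{n-1}$ and $y_n$ codes $x_0\dots x_{n-1}$. One side is \emph{passive}: at first the column, and the passive side changes at each handshake. Let $q$ be true on the set $\Delta$ of pairs for which the passive side has the letter $0$ in every round that is not a handshake.

The set $\Delta$ is non-empty, closed and nowhere dense. A point of $\Delta$ with finitely many handshakes satisfies $\Box_1\delta$ if the row is finally passive, and $\Box_2\delta$ if the column is. Both sorts of points are dense in $\Delta$, so the premise holds on $\Delta$. No such point satisfies the conjunction in the conclusion.

Regard the set $G$ of remaining points of $\Delta$ as a bipartite graph between columns and rows. We claim that it has no cycle. Given a cycle, choose $N$ such that its distinct columns differ before round $N$, and likewise its rows. Choose a handshake $n$ of one edge $e$ of the cycle, so late that every edge of the cycle has had a handshake between rounds $N$ and $n$. Map each edge to its endpoint that is passive after round $n$. The last non-zero letter of that endpoint up to round $n$ identifies the other endpoint within the cycle. So the map is injective. It misses the non-passive endpoint of $e$, whose last non-zero letter also identifies $e$. This is impossible, since a cycle has as many edges as vertices.

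Choose a root in each component of $G$. Let $p_2$ be false exactly at those $(x,y)\in G$ for which $y$ is the parent of $x$, and let $p_1$ be false exactly at the other points of $G$. Then $p_2$ fails at most once in each column and $p_1$ at most once in each row. So $\Box_kp_k$ is equivalent to $p_k$.

Each point of $G$ is both a horizontal and a vertical limit of other points of $\Delta$: let the relevant side continue with zeros from a late round in which it is passive. So at each point of $G$ there is a $k$ for which $p_k$ is false and $\Diamond_k(\delta\land\Box_kp_k)$ is true. The conclusion of $(\mathsf{bp})$ is therefore false everywhere.
\end{proof}

\section{Conclusion}

Over Borel models, the logic of full products of Polish spaces is the logic of the square of the irrationals, and it is \textsc{ExpTime}-complete. It properly extends the logic $\Sm$ of all full products.

Our description of $\BPL$ is by a finite game, and we do not know whether it has a finite axiomatization. We also leave open whether its two neighbors in Theorem~\ref{thm:strict} are decidable. For $\Log_B(\Cantor\times^+\Cantor)$, certificates would have to reflect that projections of closed sets are closed. For $\Log(\Baire\times^+\Baire)$, a substitute for Lemma~\ref{lem:uniform} is needed.

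\end{document}
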